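# Randomized Thresholding and the Optimal Computation-Risk Tradeoff for Regression with Sparse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy a given amount of computation buys in linear regression when the columns of the covariance lie in an $\ell_q$ ball. Shender and Lafferty showed that hard thresholding the sample covariance at level $t$ adds risk of order $t^{2-2q}$, and that the resulting system can be solved in near-linear time if it is diagonally dominant. We give an estimator that adds risk of order $t^{2-q}$ at the same worst-case sparsity. Its cost is linear in that sparsity, and it needs no diagonal dominance. We then prove an unconditional matching lower bound, which also covers nonlinear estimators. This identifies the tradeoff up to constant factors for all $0<q\le1$, all $n\ge p$, and all budgets between $p$ and a constant multiple of $p^2/\log p$. Hard thresholding misses the optimum by a polynomial factor, however it is tuned.

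## 1. Introduction

When many regressions share one design, it pays to process the design once and make each later fit cheap. Let $X$ be the $n\times p$ design and $Y$ a response, and write

$$S=\tfrac1nX^TX,\qquad b=\tfrac1nX^TY .$$

Even with $S^{-1}$ stored, the least squares estimate $S^{-1}b$ takes about $p^2$ operations. We ask what risk can be attained with far fewer.

Shender and Lafferty (2013) proposed the estimator

$$\widehat\beta_{t,\lambda}=(S_t+\lambda I)^{-1}b, \tag{1}$$

where $S_t$ keeps the entries of $S$ that exceed $t$ in absolute value. Suppose that the columns of the population covariance $\Sigma$ lie in a fixed $\ell_q$ ball with $q<1$. For fixed $p$, their main theorem gives

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma^2=O_P\big((t^{2-2q}+t^{-2q}/n+\lambda^2)\|\beta^*\|^2\big). \tag{2}$$

If $S_t+\lambda I$ is diagonally dominant, the estimate takes time $\widetilde O(m\log p\log n)$. Here $m$ is the number of nonzero entries of $S_t$, which can be of order $pt^{-q}$. Their work does not say whether this tradeoff is the best possible.

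We show that it is not, and we find the best one. With $O(pt^{-q})$ operations, the term $t^{2-2q}$ can be replaced by $t^{2-q}$, and the factor $t^{-2q}$ and the ridge bias can be removed. For large $n$, a risk of $\delta\|\beta^*\|^2$ then costs $p\delta^{-q/(2-q)}$ operations, whereas thresholding needs $p\delta^{-q/(2-2q)}$ entries. At $q=0.9$ these are $p\delta^{-9/11}$ and $p\delta^{-9/2}$. Our bound also holds at $q=1$, where thresholding gives no decay in the worst case.

The reason for the gap is that errors made by deleting small entries can add up coherently, while errors made by rounding them at random add up in quadrature. Our estimator removes sampling noise from $S$, rounds the result at random, and runs an iteration in which the rounding becomes finer at each step.

Section 2 reviews earlier work. Section 3 defines the estimator and summarizes the results, and Section 4 states them in full. Section 5 works through examples, including a lower bound for (1). Section 6 contains the remaining proofs.

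## 2. Related Work

The closest work is that of Shender and Lafferty (2013). We keep their statistical model and their convention that preprocessing is not charged. Their analysis rests on the operator norm bound for thresholding due to Bickel and Levina (2008). Chandrasekaran and Jordan (2013) obtain tradeoffs of a different kind from hierarchies of convex relaxations. Saha et al. (2022) find minimax risks when the storage constraint is on the estimate itself.

Random sparsification and rounding of matrices are due to Achlioptas and McSherry (2007) and Arora et al. (2006). Braverman et al. (2021) give nearly optimal bounds for numerically sparse matrices. For a matrix whose own rows and columns lie in an $\ell_q$ ball, these methods already yield the exponent $2-q$ up to logarithms, and that idea belongs to this literature. The sample covariance need not be such a matrix. Even when $\Sigma=I$, its off-diagonal column sums in absolute value are of order $p/\sqrt n$. Sampling $k\ll p$ entries per column then has variance of order $p^2/(nk)$, while the optimal contribution turns out to be $p/n$. Braverman et al. also give ridge solvers, but their running times include passes over the whole design.

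Our iteration borrows two devices. Fresh sampling inside a Richardson iteration appears in Cohen et al. (2014) and, for the iterates, in Weare and Webber (2023). Geometrically increasing accuracy appears in Friedlander and Schmidt (2012). For budgets near $p^2$ we also use the table method of Lupanov (1956); see Liberty and Zucker (2009) and Müller et al. (2021) for related uses.

Among lower bounds, that of Braverman et al. (2021) concerns approximation by a single sparse matrix. Carlson et al. (2019) use the overlap of regular graphs to bound the size of any sketch that preserves all Laplacian quadratic forms, and our sparse prior follows that idea. Their bound requires correctness for all queries at once. This distinction matters, since smaller sketches exist when each query need only succeed with good probability (Jambulapati and Sidford, 2018). A risk bound is a guarantee of the weaker kind, and in regression the law of the query $b$ also depends on the matrix. Lemma 7 handles both difficulties. It treats real parameters by the classical method of counting sign patterns (Warren, 1968).

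## 3. Setup and Overview of Results

Let $Y=X\beta^*+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2I_n)$ independent of $X$, and let $n\ge p\ge3$. The rows $X_i$ are i.i.d. with mean zero and covariance $\Sigma$. The excess prediction risk of $\beta$ is $\|\beta-\beta^*\|_\Sigma^2$, where $\|x\|_\Sigma^2=x^T\Sigma x$. For matrices, $\|\cdot\|$ is the operator norm. For $K\ge2$, $s\ge2$ and $0<q\le1$ we use two assumptions.

1. $\mathbb E\exp(u^TX_i)\le\exp(K\|u\|^2/2)$ for all $u$, and $\lambda_{\min}(\Sigma)\ge1/K$.
2. $\max_j\sum_i|\Sigma_{ij}|^q\le s$.

These are the sub-Gaussian and sparsity conditions of Shender and Lafferty, with $s$ in the role of their $c_0(p)$. The first implies $\|\Sigma\|\le K$. The case $q=0$ is treated in Section 5. Unless stated otherwise, positive constants $c,C$ depend only on $q$ and $K$, so both $p$ and $s$ may grow.

**Cost.** After preprocessing $X$, we must compute the estimate from $b$. Our estimators are *linear circuits*. Each gate forms $\alpha u+\alpha'u'$, where $u,u'$ are coordinates of $b$ or earlier gates and $\alpha,\alpha'$ are stored real numbers. Each output is a gate, an input, or zero. The cost is the number of gates.

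**Denoising.** For $t,v>0$, let $\mathcal C(t,v)$ be the convex set of $p\times p$ matrices $A$ such that $\|A-S\|^2\le v$ and, for every column $j$,

$$\#\{i:|S_{ij}|>t\}+\frac1t\sum_{i:\,|S_{ij}|\le t}|A_{ij}|\le\frac v{t^2}. \tag{3}$$

This set contains $S$ when $pt^2\le v$. Let $t(v)$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ for which it is nonempty, and choose $A\in\mathcal C(t(v),v)$ measurably.

**Rounding.** With $t=t(v)$, round each $A_{ij}/t$ independently to its floor or ceiling $Z_{ij}$, so that $\mathbb EZ_{ij}=A_{ij}/t$. An entry smaller than $t$ survives with probability $|A_{ij}|/t$. We call $tZ$ a *randomized threshold of accuracy $v$*.

**Iteration.** Put $\mu=1/(2K)$, $L=2K$ and $\rho=1-\mu/(2L)$. Given $0<\delta<1$, let $J$ be the least integer with $\rho^{2J}\le\delta$. During preprocessing, draw independent randomized thresholds $t_lZ_l$ of accuracies

$$v_l=\mu^2\rho^{2l}/32,\qquad 0\le l<J .$$

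Given $b$, compute

$$x_0=0,\qquad x_{l+1}=x_l+\frac1L(b-t_lZ_lx_l),\qquad\widehat\beta_\delta=x_J. \tag{4}$$

There are two safeguards. If $\delta\ge1$, or if the spectrum of $S$ is not contained in $[\mu,L]$, we set $\widehat\beta_\delta=0$. Otherwise, if the circuit for (4) has more than $p^2$ gates, we replace it by the least squares estimator $\widehat\beta_{\rm ls}=S^{-1}b$. Given $\delta$, the construction uses neither $q$ nor $s$.

The following theorem summarizes our results. The constant $C_1=C_1(K)$ is specified in Section 4.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $0<t\le1$ and $\delta=st^{2-q}+C_1p/n$. Then $\widehat\beta_\delta$ has at most $Cpst^{-q}$ gates in expectation, and for every $\beta^*$,*

$$\mathbb E\|\widehat\beta_\delta-\beta^*\|_\Sigma^2\le C\Big[\Big(st^{2-q}+\frac pn\Big)\|\beta^*\|^2+\frac{\sigma^2p}n\Big]. \tag{5}$$

*Conversely, fix $\eta>0$, let $p$ be sufficiently large, and suppose that $st^{-q}\le p^{1-\eta}$. Then every estimator with at most $pst^{-q}$ gates has risk at least*

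$$c_\eta\min\Big\{B^2,\ \Big(st^{2-q}+\frac pn\Big)B^2+\frac{\sigma^2p}n\Big\}$$

*for some Gaussian design satisfying the assumptions and some $\beta^*$ with $\|\beta^*\|\le B$.*

The upper bound starts from

$$\|\widehat\beta_\delta-\beta^*\|_\Sigma^2\le2K\|\widehat\beta_\delta-\widehat\beta_{\rm ls}\|^2+2K\|\widehat\beta_{\rm ls}-\beta^*\|^2. \tag{6}$$

The second term is the usual statistical error. The first is the price of limited computation, and the construction controls it for every well-conditioned $S$. Sparsity is used only to bound the cost.

## 4. Main Results

We use three published results.

**Theorem 2.**

*(a) (Vershynin, 2012, Theorem 5.39 and Remark 5.40.) Under Assumption 1 there is $C_0=C_0(K)\ge1$ such that $\mathbb P(\|S-\Sigma\|^2>C_0u/n)\le2e^{-u}$ for $p\le u\le n$.*

*(b) (Warren, 1968, in the form given by Goldberg and Jerrum, 1995.) A list of $m$ real polynomials of degree at most $D$ in $d\le m$ variables takes at most $(8eDm/d)^d$ sign patterns in $\{-,0,+\}^m$.*

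*(c) (Marcus et al., 2015.) For $k\ge2$, the edges of any $k$-regular bipartite graph can be given signs so that its signed adjacency matrix has norm at most $2\sqrt{k-1}$.*

Set $C_1=256C_0/\mu^2$ and $\Omega_0=\{\|S-\Sigma\|^2\le C_0p/n\}$, so that $\mathbb P(\Omega_0^c)\le2e^{-p}$. Define

$$N(t)=\max_j\sum_i\min\{1,|\Sigma_{ij}|/t\},\qquad\kappa(v)=s\,(s/v)^{q/(2-q)},\qquad g(k)=\frac{k\log(e+p/k)}{\log p}.$$

The function $N$ is a soft count of the entries in a column. Under Assumption 2 we have $N(t)\le st^{-q}$, because $\min\{1,y\}\le y^q$. For an integer matrix $Z$, let $\operatorname{nnz}(Z)$ be its number of nonzero entries, and let $\ell(Z)=\sum_{ij}\log_2(1+|Z_{ij}|)\ge\operatorname{nnz}(Z)$.

The first lemma controls a single randomized threshold. Expectations in Lemmas 3 and 4 are over the rounding only.

**Lemma 3.** *Under Assumption 1, let $tZ$ be a randomized threshold of accuracy $v\le1/K$.*

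*(a) For every $x$, $\mathbb E\|(tZ-S)x\|^2\le2v\|x\|^2$.*

*(b) If $\|S-\Sigma\|^2\le v/8$, then $\mathbb E\operatorname{nnz}(Z)\le16pN(t_*)$, where $t_*$ is the unique solution of $4t_*^2N(t_*)=v$.*

*(c) If, in addition, Assumption 2 holds, then $\mathbb E\ell(Z)\le Cp\kappa(v)$.*

Part (a) concerns one vector at a time. This is enough because each step of (4) uses a fresh matrix, and it is how we avoid the logarithm in matrix concentration inequalities.

**Lemma 4.** *If $\mu I\preceq S\preceq LI$, then for every $b$ the iteration (4) satisfies $\mathbb E\|x_J-S^{-1}b\|^2\le\delta\|S^{-1}b\|^2$.*

**Lemma 5.** *If $k\ge1$ and $\ell(Z)\le pk$, then $x\mapsto Zx$ has a linear circuit with at most $Cp\,g(k)$ gates.*

In (4) we use this circuit or the direct one with $\operatorname{nnz}(Z)$ gates, whichever is smaller. The three lemmas give the general upper bound.

**Theorem 6.** *Under Assumption 1, let $C_1p/n\le\delta<1$. Then for every $\beta^*$,*

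$$\mathbb E\|\widehat\beta_\delta-\beta^*\|_\Sigma^2\le C\big(\delta\|\beta^*\|^2+\sigma^2p/n\big). \tag{7}$$

*The expected number of gates satisfies the following bounds, both unconditionally and conditionally on any design in $\Omega_0$.*

*(a) It is at most $CpN(t)\log(2/\delta)$ for every $t\in(0,1]$ with $t^2N(t)\le\delta$.*

*(b) Under Assumption 2, it is at most $Cp\,g(\kappa(\delta))\le2Cp\,\kappa(\delta)$.*

*The constants in (7) and (a) depend only on $K$.*

Our lower bound applies to a much larger family than linear circuits. An estimator has **size $T$** if it can be written as

$$\widehat\beta=F_z(\theta,b),\qquad z\in\{1,\dots,p^{10T}\},\quad\theta\in\mathbb R^{2T},$$

subject to the following conditions.

- The pair $(z,\theta)$ is any measurable function of $X$.
- Each coordinate of $F_z(\cdot,b)$ is a ratio of polynomials in $\theta$ of degree at most $p^{10}$. Their coefficients are arbitrary measurable functions of $(z,b)$, and the denominators are almost surely nonzero at the $\theta$ used.
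- Both stages may depend on a shared random seed that is independent of the data.

**Remarks.**

1. For $p\le T\le p^2$, a linear circuit with $T$ gates has size $T$. It has at most $(p+T+1)^{2T+p}\le p^{9T}$ possible wirings, and its outputs have degree at most $T$ in its $2T$ coefficients.
2. The exact solution of (1) has size $T$ if $\operatorname{nnz}(S_t)\le T$, by Cramer's rule.
3. Any algorithm that retains at most $10T\log_2p$ bits about $X$ has size $T$, however long it then computes with $b$.

The next lemma shows that a small estimator cannot serve many well-separated designs.

**Lemma 7.** *For $\Lambda\ge2$ and $0<\gamma\le1$ there are positive $c_*,C_*,p_*$, depending only on $\Lambda$ and $\gamma$, with the following property. Let $p\ge p_*$, $p\le T\le p^2$ and $0<\Delta\le\Lambda$. Let $X$ have any law, and let $\mathcal E$ be an event of probability at least $1/2$ on which*

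$$\|S\|\le\Lambda,\qquad\det S\ge\Lambda^{-p},\qquad\|S-I\|\le\Delta .$$

*Suppose that an independent copy $(X',\mathcal E')$ satisfies*

$$\mathbb P\big(\mathcal E\cap\mathcal E'\cap\{\|S-S'\|_F<\gamma\Delta\sqrt p\}\big)\le e^{-C_*T\log p}. \tag{8}$$

*Let $\beta^*$ be uniform on the ball of radius $B$, with $\beta^*$, $\varepsilon$ and $(X,\mathcal E)$ independent. Then every estimator of size $T$ satisfies*

$$\mathbb E\|\widehat\beta-\beta^*\|^2+\sigma^2p/n\ge c_*\Delta^2B^2 .$$

Let $\mathcal R(T)$ be the minimax value of $\mathbb E\|\widehat\beta-\beta^*\|_\Sigma^2$ over estimators of size $T$. The supremum is over designs satisfying Assumptions 1 and 2 and over $\|\beta^*\|\le B$. Write

$$h=\frac{T\log p}p,\qquad k_T=\frac h{\log(ep/h)} .$$

**Theorem 8.** *There is $c_1=c_1(q,K)>0$ such that, for all $n\ge p$, $s\ge2$, $\sigma\ge0$, $B>0$ and integers $T$ with $p\le T\le c_1p^2/\log p$,*

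$$\mathcal R(T)\asymp\min\Big\{B^2,\ \frac{\sigma^2p}n+B^2\Big(s^{2/q}k_T^{\,1-2/q}+\frac pn\Big)\Big\}. \tag{9}$$

*The implied constants depend only on $q$ and $K$. The upper bound is attained by a linear circuit that always has at most $T$ gates. The lower bound holds for Gaussian designs with unit variances.*

Theorem 1 follows. Its upper bound is Theorem 6, since $\kappa(\delta)\le st^{-q}$ and the case $\delta\ge1$ is trivial. For its lower bound take $T=\lceil pst^{-q}\rceil$. Then $k_T\asymp_\eta st^{-q}$, and so $s^{2/q}k_T^{1-2/q}\asymp_\eta st^{2-q}$.

Formula (9) also shows that the tradeoff has a plateau. The term $B^2p/n$ appears in the detailed bound of Shender and Lafferty (2013, Theorem 6), and no estimator in this range of budgets can remove it. Our proof shows that it persists even when $\Sigma=I$ and $\sigma=0$, where least squares has zero risk with $p^2$ gates.

## 5. Examples

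We first apply Theorem 6(a) to the two covariance families simulated by Shender and Lafferty, taking $\delta=C_1p/n<1$. If $\Sigma$ has at most $s$ nonzero entries per column, which is the case $q=0$, then $N(t)\le s$ and the cost is $O(ps\log(n/p))$. For a fixed AR(1) covariance, $N(t)=O(\log(2/t))$ and the cost is $O(p\log^2(n/p))$. In both cases the risk is $O((\|\beta^*\|^2+\sigma^2)p/n)$, without diagonal dominance.

These families have little mass in small entries, so they also suit hard thresholding. The next example does not. It shows that the exponent in (2) is a property of the estimator and cannot be improved by a sharper analysis.

**Proposition 9.** *Fix $\sigma$, $B>0$ and integers $k\ge1$ and $p\ge8k$. There are a Gaussian design satisfying Assumptions 1 and 2 and a vector $\beta^*$ of norm $B$ such that, with probability tending to one as $n\to\infty$,*

$$\|\widehat\beta_{t,\lambda}-\beta^*\|_\Sigma^2\ge cB^2\min\{1,s^{2/q}k^{2-2/q}\}$$

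*simultaneously for all $t,\lambda\ge0$ such that (1) is defined and $\operatorname{nnz}(S_t)\le pk$.*

*Proof.* Put $m=4k$, $d=m\lfloor p/(2m)\rfloor\ge p/4$ and $w=\min\{((s-1)/m)^{1/q},1/(2m)\}$. Let $W$ be the $d\times d$ block diagonal matrix whose blocks are $m\times m$ matrices of ones. Set

$$\Sigma=I+w\begin{pmatrix}0&W&0\\W^T&0&0\\0&0&0\end{pmatrix}. \tag{10}$$

Both assumptions hold. Let $u$ and $u'$ be the normalized indicators of the first $d$ and the next $d$ coordinates, and let $\beta^*=Bu$. As $n\to\infty$, $S\to\Sigma$ and $b\to\Sigma\beta^*$ in probability.

Since $S_t$ is symmetric, it retains at most $pk/2\le dm/2$ entries in the position of $W^T$. Hence, uniformly in $t$ and $\lambda$,

$$u'^T(S_t+\lambda I)(\widehat\beta_{t,\lambda}-\beta^*)=u'^T(b-S_t\beta^*)\ge Bwm/2-o_P(1).$$

With probability tending to one, $\|b\|\le2B$ and all absolute row sums of $S$ are at most 2, so that $\|S_t\|\le2$. If $\lambda\le6$, the Euclidean error is therefore at least $Bwm/16-o_P(1)$. If $\lambda>6$, then $\|\widehat\beta_{t,\lambda}\|\le B/2$ and the error is at least $B/2$. Finally, $\Sigma\succeq I/2$. $\square$

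Thus at $k$ entries per column, thresholding incurs $s^{2/q}k^{2-2/q}$, while (4) achieves $s^{2/q}k^{1-2/q}$.

## 6. Proofs of Technical Results

### 6.1. The upper bound

**Proof of Lemma 3.** Both $\operatorname{Var}(Z_{ij})$ and $\mathbb P(Z_{ij}\ne0)$ are at most $\min\{1,|A_{ij}|/t\}$. By (3), each has column sums at most $v/t^2$. Independence gives

$$\mathbb E\|(tZ-S)x\|^2=\|(A-S)x\|^2+t^2\sum_jx_j^2\sum_i\operatorname{Var}(Z_{ij})\le2v\|x\|^2,$$

which is (a).

For (b), the function $\tau\mapsto\tau^2N(\tau)$ is continuous and strictly increasing. It tends to zero at zero and is at least $1/K$ at $\tau=1$. So $t_*$ exists, is unique, and is at most 1. We claim that $\Sigma\in\mathcal C(\tau,v)$ for every $\tau\le t_*$.

Fix a column $j$, and put $y_i=|\Sigma_{ij}|/\tau$ and $e_i=|S_{ij}-\Sigma_{ij}|/\tau$. Consider the contribution of $i$ to the left side of (3), at level $\tau$ and with $A=\Sigma$.

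- If $|S_{ij}|>\tau$, the contribution is 1, and either $y_i>1/2$ or $e_i>1/2$.
- If $|S_{ij}|\le\tau$, the contribution is $y_i$. Either $y_i\le2$, or else $e_i\ge y_i-1\ge y_i/2$, in which case $y_i\le4e_i^2$.

In every case the contribution is at most $2\min\{1,y_i\}+4e_i^2$. Since $\sum_ie_i^2\le\|S-\Sigma\|^2/\tau^2$, the total is at most

$$2N(\tau)+\frac v{2\tau^2}\le\frac v{\tau^2}.$$

This proves the claim. It follows that $t=t(v)\ge t_*/2$, and

$$\mathbb E\operatorname{nnz}(Z)/p\le v/t^2\le16N(t_*). \tag{11}$$

For (c), the bound $N(t_*)\le st_*^{-q}$ gives $t_*\ge(v/4s)^{1/(2-q)}$. Therefore $N(t_*)\le4\kappa(v)$ and $st^{-q}\le8\kappa(v)$. Since $\mathbb E|Z_{ij}|=|A_{ij}|/t$, Jensen's inequality reduces the claim to a bound on $\sum_i\log(1+|A_{ij}|/t)$.

The indices with $|S_{ij}|\le t$ contribute at most $v/t^2$. There are at most $v/t^2$ other indices, and for these we use

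$$\log(1+|A_{ij}|/t)\le q^{-1}|\Sigma_{ij}/t|^q+|A_{ij}-\Sigma_{ij}|/t .$$

Because $\|A-\Sigma\|\le2\sqrt v$, Cauchy–Schwarz bounds the sum of the last terms by $2v/t^2$. The column total is thus at most $st^{-q}/q+3v/t^2$, which is at most $C\kappa(v)$ by (11). $\square$

**Proof of Lemma 4.** Let $\bar x=S^{-1}b$ and $e_l=(\mathbb E\|x_l-\bar x\|^2)^{1/2}$. We have

$$x_{l+1}-\bar x=(I-S/L)(x_l-\bar x)+(S-t_lZ_l)x_l/L .$$

The matrix $Z_l$ is independent of $x_l$, and $\sqrt{2v_l}=\mu\rho^l/4$. Lemma 3(a) and Minkowski's inequality give

$$e_{l+1}\le\Big(1-\frac\mu L\Big)e_l+\frac{\mu\rho^l}{4L}\big(e_l+\|\bar x\|\big).$$

If $e_l\le\rho^l\|\bar x\|$, the right side is at most $(1-\mu/L+\mu/(2L))\rho^l\|\bar x\|=\rho^{l+1}\|\bar x\|$. Since $e_0=\|\bar x\|$ and $\rho^{2J}\le\delta$, induction completes the proof. $\square$

We record some properties of $g$. It is increasing, and it is concave because it is the perspective of a concave function. For $k\ge1$ we have $1\le g(k)\le2k$. Directly from the definition,

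$$g(ak)\le a\,g(k)\quad(a\ge1),\qquad g(ak)\le a\log(e/a)\,g(k)\quad(0<a\le1). \tag{12}$$

**Proof of Lemma 5.** If $k\le\sqrt p$, the direct circuit has at most $pk\le2p\,g(k)$ gates. Assume that $k>\sqrt p$.

Encode each row as a sequence of tokens, one for each nonzero entry. A token records the gap from the previous nonzero position (or from position zero), the sign, and the magnitude. Use a prefix-free code that spends at most $1+2\log_2u$ bits on a positive integer $u$, such as the Elias code. There are $\nu\le pk$ tokens, and their gaps sum to at most $p^2$. By concavity, the logarithms of the gaps sum to at most $\nu\log(e+p^2/\nu)\le pk\log(e+p/k)$. The total length is therefore

$$H\le Cpk\log(e+p/k).$$

Let $w=\frac12\log_2p$. Call a run of consecutive tokens in a row a *phrase* if its total length is at most $w$. The bits of a phrase and the nonzero position preceding it determine a linear form in $x$. There are at most $p2^{w+1}=2p^{3/2}$ such forms. Each is obtained with one gate from the form whose last token is deleted, so we can compute all of them.

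Now split each row greedily into pieces. Each piece is a longest possible phrase, or a single token longer than $w$. Two consecutive pieces have total length greater than $w$, so there are at most $p+2H/w$ pieces in all. One gate per piece assembles the outputs. Since $g(k)\ge g(\sqrt p)\ge\sqrt p/2$, the total $2p^{3/2}+p+2H/w$ is at most $Cp\,g(k)$. $\square$

**Proof of Theorem 6.** Let $\Omega_1=\{\mu I\preceq S\preceq LI\}$. Since $n\ge C_1p$, we have $\Omega_0\subset\Omega_1$. Theorem 2(a) with $u=\mu^2n/C_0$ gives $\mathbb P(\Omega_1^c)\le2e^{-cn}\le C\delta$. Outside $\Omega_1$ the loss is at most $K\|\beta^*\|^2$. On $\Omega_1$,

$$\mathbb E\big[\|\widehat\beta_{\rm ls}-\beta^*\|^2\mid X\big]=\frac{\sigma^2}n\operatorname{tr}S^{-1}\le\frac{\sigma^2p}{\mu n}.$$

The second safeguard can only reduce $\|\widehat\beta_\delta-\widehat\beta_{\rm ls}\|$. So Lemma 4 and (6) give (7).

The event $\Omega_0^c$ contributes at most $2e^{-p}p^2\le2$ to the expected number of gates. Fix a design in $\Omega_0$. For $l<J$,

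$$v_l\ge\frac{\mu^2\delta}{32}\rho^{-2(J-1-l)}\ge\frac{8C_0p}n, \tag{13}$$

so the hypothesis of Lemma 3(b) holds at every step. Each step uses $2p$ gates in addition to the product $Z_lx_l$.

For (a), put $t'=\mu^2t/128$. Since $N(t')\le(t/t')N(t)$, we have $4t'^2N(t')\le\mu^2\delta/32\le v_l$. Hence the value $t_*$ for $v_l$ is at least $t'$, and

$$\mathbb E\operatorname{nnz}(Z_l)\le16pN(t')\le CpN(t).$$

The claim follows from $N(t)\ge1/K$ and $J\le C\log(2/\delta)$.

For (b), apply Lemma 5 with $k=1+\ell(Z_l)/p$. By Jensen's inequality, Lemma 3(c) and $\kappa(v_l)\ge1$, step $l$ has expected cost at most $Cp\,g(\kappa(v_l))$. By (13),

$$\kappa(v_l)\le Ca^{J-1-l}\kappa(\delta),\qquad a=\rho^{2q/(2-q)}<1 .$$

By (12), the total is at most

$$Cp\,g(\kappa(\delta))\sum_{i\ge0}a^i\log(e/a^i)\le Cp\,g(\kappa(\delta)).\qquad\square$$

**Proof of the upper bound in Theorem 8.** Take $c_1\le1$, so that $y=p/h\ge1$. Then $e+p/k_T=e+y\log(ey)\le(ey)^2$, which gives $p\,g(k_T)\le2T$. For a small constant $c_2\le1$, put

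$$\delta=\max\{s^{2/q}(c_2k_T)^{1-2/q},\ C_1p/n\}.$$

If $\delta\ge1$ or $\sigma^2p/n\ge B^2$, the zero estimator attains (9). Otherwise note that $\kappa(\delta)\le c_2k_T$. By Theorem 6(b) and (12), we can choose $c_2$ so that the expected number of gates given $X$ is at most $T/2$ on $\Omega_0$.

We now enforce the budget. If this conditional expectation exceeds $T/2$, output zero. If it does not, redraw all the roundings until the circuit has at most $T$ gates. Redrawing conditions on an event of probability at least $1/2$ given $X$, and this event does not involve $b$. It therefore at most doubles the risk in (7). The zero output adds at most $2e^{-p}KB^2$. This is at most $C\delta B^2$, because $\delta\ge p^{1-2/q}$. $\square$

### 6.2. The lower bound

**Proof of Lemma 7.** We test two independent designs on common random queries. If the estimator is accurate, counting forces its answers for the two designs to agree fairly often. Separation of the designs makes such agreement too rare.

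By rescaling, assume $B=1$. Let $\zeta=\epsilon\Delta$, where $\epsilon=\epsilon(\Lambda,\gamma)\le1/(2\Lambda)$ is chosen in Step 3. Suppose for a contradiction that

$$\mathbb E\|\widehat\beta-\beta^*\|^2+\sigma^2p/n<\zeta^2/(8\Lambda).$$

Fix a value of the seed for which this still holds, and write $F_X(b)=F_{z(X)}(\theta(X),b)$.

*Step 1: a common law for the queries.* We have $b=S\beta^*+\xi$ with $\xi=X^T\varepsilon/n$, and $\mathbb E[\|\xi\|^2\mid X]=\sigma^2\operatorname{tr}S/n$. Thus $V=\|\widehat\beta-\beta^*\|^2+\|\xi\|^2$ satisfies $\mathbb E[V1_{\mathcal E}]\le\zeta^2/8$. By Markov's inequality, the event

$$\mathcal G=\mathcal E\cap\{\mathbb E[V\mid X]\le\zeta^2/2\}$$

has probability at least $1/4$. On $\mathcal G$, we have $V\le\zeta^2$ with conditional probability at least $1/2$. In that case $b$ belongs almost surely to

$$G_X=\{b:\ F_X(b)\text{ is defined},\ \|b\|\le2\Lambda,\ \|F_X(b)\|\le2,\ \|SF_X(b)-b\|\le2\Lambda\zeta\}.$$

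Let $\omega_p$ be the volume of the unit ball. On $\mathcal E$, the conditional density of $S\beta^*$ is at most $\Lambda^p/\omega_p$. Adding the conditionally independent vector $\xi$ preserves this bound. Let $Q$ be the uniform law on the ball of radius $2\Lambda$. Then on $\mathcal G$,

$$Q(G_X)\ge\tfrac12(2\Lambda^2)^{-p}\ge a^p,\qquad a=(2\Lambda)^{-2}.$$

Draw $r=\lceil40T\log p/p\rceil$ queries $b^{(1)},\dots,b^{(r)}$ from $Q$, independently of each other and of both designs. Say that $X$ *succeeds* if $\mathcal G$ holds and all the queries lie in $G_X$. This has probability at least $a^{pr}/4$.

*Step 2: counting the answers.* For $b\in G_X$,

$$\|F_X(b)-b\|\le2\Delta+2\Lambda\zeta\le3\Delta$$

on $\mathcal E$. Let $\Gamma$ be the set of multiples of $\zeta/\sqrt p$ in $[-4\Delta,4\Delta]$. For $p\ge p_*$ we have $|\Gamma|\le p$ and $r\le p^2$. The *signature* of a successful design consists of $z(X)$ and the signs of

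$$F_X(b^{(l)})_i-b_i^{(l)}-y,\qquad i\le p,\quad l\le r,\quad y\in\Gamma .$$

The sign of $P_1/P_2-y$ is the sign of $(P_1-yP_2)P_2$. So, for fixed $z$ and fixed queries, we are recording the signs of between $2T$ and $p^4$ polynomials in $\theta$, each of degree at most $2p^{10}$. By Theorem 2(b), the number of signatures is at most

$$p^{10T}(8ep^{14}/T)^{2T}\le p^{40T}\le e^{pr}.$$

Say that $X$ and $X'$ *match* if both succeed and they have the same signature. Apply Cauchy–Schwarz over signatures, conditionally on the queries, and then Jensen's inequality over the queries. This gives

$$\mathbb P(\text{match})\ge(a^{pr}/4)^2e^{-pr}\ge(a^2e^{-2})^{pr}. \tag{14}$$

*Step 3: separated designs rarely match.* Fix two designs for which $\mathcal E$ and $\mathcal E'$ hold and $\|S-S'\|_F\ge\gamma\Delta\sqrt p$. Let $j=\lceil\gamma^2p/8\rceil$, and let $\varsigma$ be the $j$th largest singular value of $S-S'$. Since $\|S-S'\|\le2\Delta$,

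$$\gamma^2\Delta^2p\le4\Delta^2(j-1)+p\varsigma^2,$$

so $\varsigma\ge\gamma\Delta/2$. Let $U$ be the orthogonal complement of the top $j$ right singular vectors of $S-S'$.

Suppose that the designs match. For any query $b$, the answers $f=F_X(b)$ and $f'=F_{X'}(b)$ differ by at most $\zeta/\sqrt p$ in each coordinate. Therefore

$$\|(S-S')f\|\le\|Sf-b\|+\|b-S'f'\|+\Lambda\|f'-f\|\le5\Lambda\zeta .$$

Thus $f$ is within $10\Lambda\epsilon/\gamma$ of $U$. It follows that $b$ is within $2\Lambda\zeta+10\Lambda^2\epsilon/\gamma\le12\Lambda^2\epsilon/\gamma$ of $SU$. This subspace has codimension $j$ and does not depend on the queries. The $Q$-measure of that neighborhood is at most

$$(6\Lambda\epsilon/\gamma)^j\,\frac{\omega_j\omega_{p-j}}{\omega_p}\le(6\Lambda\epsilon/\gamma)^j\,2^{p/2},$$

because a product of two unit balls lies in a ball of radius $\sqrt2$. Since $j\ge\gamma^2p/8$, we can choose $\epsilon$ so that this is at most $(a^2e^{-3})^p$. Separated designs then match with probability at most $(a^2e^{-3})^{pr}$.

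Take $C_*=41\log(e^3/a^2)$. Since $pr\le41T\log p$, the probability in (8) is also at most $(a^2e^{-3})^{pr}$. Hence $\mathbb P(\text{match})\le2(a^2e^{-3})^{pr}$, which contradicts (14). The lemma holds with $c_*=\epsilon^2/(8\Lambda)$. $\square$

**Proof of the lower bound in Theorem 8.** Let $R$ be the worst-case risk of an estimator of size $T$. Taking $c_1$ small makes $p$ as large, and $h/p$ as small, as we need. Every covariance used below is at least $\frac34I$, so it suffices to bound Euclidean risk.

*The noise term.* Take Gaussian rows with $\Sigma=I$, and $\beta^*\in\{\pm u\}^p$ with $u^2=\min\{B^2/p,\sigma^2/(4n)\}$. The laws of $(X,Y)$ at neighboring vertices have Kullback–Leibler divergence at most $1/2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that any estimator gets a constant fraction of the signs wrong in expectation at some vertex. Hence

$$R\ge c\min\{B^2,\sigma^2p/n\}. \tag{15}$$

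This is trivial if $\sigma=0$.

*The random design term.* Keep $\Sigma=I$, and let $\Delta=\sqrt{C_0p/n}$. By the Bartlett decomposition, $\det(nS)$ is a product of independent variables $\chi^2_{n-i}$ for $0\le i<p$. We have $\mathbb E(\chi_m^2)^{-1/4}\le Cm^{-1/4}$ for all $m\ge1$, and $\prod_{i<p}(1-i/n)\ge p!/p^p\ge e^{-p}$. So $\mathbb E(\det S)^{-1/4}\le C^p$. By Markov's inequality, there is a constant $\Lambda\ge1+\sqrt{C_0}$ for which

$$\mathcal E=\Omega_0\cap\{\det S\ge\Lambda^{-p}\}$$

has probability at least $1/2$.

Let $d=\lfloor p/2\rfloor\ge p/3$. Let $S_{11}$ be the leading $d\times d$ block of $S$, and $S_{12}$ the $d\times d$ block to its right. On $\mathcal E$, Fischer's inequality gives $\det S_{11}\ge\Lambda^{-2p}\ge\Lambda^{-6d}$. Given the first $d$ columns of $X$, the columns of $S_{12}$ are independent $N(0,S_{11}/n)$. Whenever $\det S_{11}\ge\Lambda^{-6d}$, the conditional density of $S_{12}$ is therefore at most $(\Lambda^3\sqrt{n/2\pi})^{d^2}$.

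A ball of radius $\varrho$ in dimension $d^2$ has volume at most $(\sqrt{2\pi e}\,\varrho/d)^{d^2}$. Condition also on $X'$ and take $\varrho=\gamma\Delta\sqrt p$. The probability in (8) is then at most

$$(5\Lambda^3\sqrt{C_0}\,\gamma)^{d^2}\le e^{-p^2/9}$$

for a sufficiently small constant $\gamma$. Since $T\log p\le c_1p^2$, Lemma 7 applies and gives

$$R+\sigma^2p/n\ge cB^2p/n. \tag{16}$$

*The sparsity term.* Let $C_*$ be the constant in Lemma 7 for $\Lambda=2$ and $\gamma=1/12$. Put

$$k=\lceil32C_*k_T\rceil,\qquad m=\lfloor p/(2k)\rfloor,\qquad d=km .$$

Since $\log p\le h\le p$ and $p$ is large, we have $1\le k_T\le h$, and so $k\le64C_*k_T\le64C_*h$. For small $c_1$ it follows that $p/4\le d\le p/2$ and $m\ge\max\{30,(ep/h)^{1/2}\}$.

Form a $d\times d$ zero-one matrix as a $k\times k$ array of independent uniform $m\times m$ permutation matrices. It describes a $k$-regular bipartite graph. By Theorem 2(c), it has a signing $W$ with $\|W\|\le2\sqrt k$; fix one such signing for each matrix. Define $\Sigma$ by (10), using this $W$, and put

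$$w=\min\Big\{\Big(\frac{s-1}k\Big)^{1/q},\ \frac1{8\sqrt k}\Big\},\qquad\Delta=4w\sqrt k\le\frac12 .$$

Given $\Sigma$, draw Gaussian rows. Both assumptions hold, and $\|\Sigma-I\|\le\Delta/2$. Also,

$$\Delta^2\ge c\min\{1,s^{2/q}k_T^{1-2/q}\}.$$

Let $O$ be the number of positions at which both $W$ and an independent copy $W'$ are nonzero. It is a sum of $k^2$ independent copies of the number $f$ of fixed points of a uniform permutation of $m$ objects. For $y\ge1$,

$$\mathbb Ey^f=\sum_{i=0}^m\frac{(y-1)^i}{i!}\le e^{y-1}.$$

Apply Markov's inequality with $y=m/2$. Since $m\ge30$,

$$\mathbb P(O\ge kd/2)\le\exp\Big(-\frac{kd}2\log\frac m{2e}\Big)\le\exp\Big(-\frac{pk\log m}{16}\Big)\le e^{-C_*ph}=e^{-C_*T\log p}.$$

If $O<kd/2$, the supports of $W$ and $W'$ differ in more than $kd$ positions. Then

$$\|\Sigma-\Sigma'\|_F^2\ge2w^2kd\ge\Delta^2p/32 .$$

Suppose first that $\sqrt{C_0p/n}\le\Delta/24$, and take $\mathcal E=\Omega_0$. On this event $\|S-I\|\le\Delta\le1/2$, so $\|S\|\le2$ and $\det S\ge2^{-p}$. If $\mathcal E'$ also holds and $O<kd/2$, then

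$$\|S-S'\|_F\ge\Big(\frac16-\frac2{24}\Big)\Delta\sqrt p=\frac{\Delta\sqrt p}{12}.$$

Thus (8) holds, and Lemma 7 gives

$$R+\sigma^2p/n\ge cB^2\min\{1,s^{2/q}k_T^{1-2/q}\}. \tag{17}$$

If instead $\sqrt{C_0p/n}>\Delta/24$, then (17) follows from (16).

*Combining the bounds.* If $\sigma^2p/n\ge B^2$, then (15) is the required bound. Otherwise (15) gives $\sigma^2p/n\le CR$. Substituting this into (16) and (17) and adding the three inequalities proves (9). $\square$

## 7. Conclusion

For regression with an $\ell_q$-sparse covariance, the risk attributable to a budget of $pk$ operations decays as $k^{1-2/q}$ until it reaches a floor of order $\|\beta^*\|^2p/n$. Theorem 8 gives this rate, including the logarithmic correction for nearly quadratic budgets. Randomized thresholding attains it, while the corresponding term for hard thresholding is larger by a factor of $k$.

The cost model has the same limitation as that of Shender and Lafferty: it charges neither for preprocessing nor for forming $b$. It is most relevant when one design is reused and responses arrive as marginal correlations. Our preprocessing is heavier than theirs, since it solves semidefinite feasibility problems. Our risk bound holds in expectation for each $\beta^*$ chosen independently of the rounding.

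The lower bound leaves out algorithms that keep a much larger table and use $b$ to decide which few cells to read. Whether such adaptive access can improve on (9) remains open. So does the analogous tradeoff for sparse coefficient vectors when $p>n$.
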